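# The Number of Linear Inequalities in Gap Functions for Quasi-Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gap function for the quasi-variational inequality problem becomes the value of a linear or quadratic program when the constraint set is replaced by a larger polyhedron. The polyhedron may depend on the current point, but not on the operator. We ask how many inequalities, without auxiliary variables, it needs in order to reproduce the gap function with relative error $\varepsilon$ and absolute error $\delta\le\varepsilon$. For bounded operators and convex bodies of bounded diameter in a fixed dimension $n\ge3$, the exact worst-case order is $\varepsilon^{-1/2}\delta^{-(n-2)/2}$ without regularization and $\varepsilon^{-n/4}\delta^{-(n-2)/4}$ with quadratic regularization. A polyhedron that ignores the point may need order $\delta^{-(n-1)/2}$. For a variational inequality on any convex body, the mean number is $O(\varepsilon^{-(n-1)/2}\log(2\varepsilon/\delta))$ over the boundary, and $O(\varepsilon^{-(n-1)/2})$ over the body even with $\delta=0$. Both orders are optimal.

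**Keywords.** Quasi-variational inequality problem, gap function, polyhedral approximation, cap covering.

**Mathematics Subject Classification.** 90C33, 52A27, 65K15

## 1 Introduction

Let $F:\Re^n\to\Re^n$, where $n\ge2$, and let $S$ assign a closed convex set $S(x)\subseteq\Re^n$ to each $x$. The *quasi-variational inequality problem* (QVIP) asks for a point $x$ of the feasible set $X=\{x\mid x\in S(x)\}$ that satisfies

$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in S(x).\tag{1}$$

The variational inequality problem (VIP) is the case of a constant $S$. A *convex body* is a compact convex set with nonempty interior. Unless stated otherwise, we assume the following.

**(A1)** $F$ is continuous and $\|F(x)\|\le1$ on $X$.

**(A2)** For each $x\in X$, the set $S(x)$ is a convex body of diameter at most $1$.

For a closed convex set $\Gamma(x)\supseteq S(x)$ and a parameter $\alpha\in[0,1]$, put

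$$f_\Gamma(x)=\sup\big\{\langle F(x),x-y\rangle-\tfrac\alpha2\|y-x\|^2\ \big|\ y\in\Gamma(x)\big\}.\tag{2}$$

For bounded data, the bounds on $\|F\|$, on the diameter and on $\alpha$ can be arranged by scaling. The function $f_S$ is the classical gap function if $\alpha=0$, and the regularized gap function [10] if $\alpha>0$. It is nonnegative on $X$, and its zeros in $X$ are the solutions of (1).

Building on [18], Fukushima [11] showed that the regularized function keeps these properties when $S$ is replaced by a larger $\Gamma$ with the same feasible set and the same tangent cone at each feasible point. His example is the linearization of finitely many smooth inequalities, which turns (2) into a quadratic program. Later work on gap functions for the QVIP has dealt with smoothness, stationary points and error bounds; see [6, 12].

We ask how large this quadratic program must be when $S(x)$ is an arbitrary convex body. A polyhedron cannot match a nonpolyhedral tangent cone, so we require

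$$f_S(x)\le f_\Gamma(x)\le(1+\varepsilon)f_S(x)+\delta.\tag{3}$$

As in [11], the set $\Gamma(x)$ is built from $S$ and $x$ alone and must serve for every $F$. For fixed $n\ge3$ and fixed small $\varepsilon$, the table gives the exact order of the number of inequalities as $\delta\to0$, for the worst constraint set.

| | One polyhedron for all $x$ (VIP) | $\Gamma(x)$ at the worst point | Mean over the boundary (VIP) |
|---|---|---|---|
| $\alpha=0$ | $\delta^{-(n-1)/2}$ | $\delta^{-(n-2)/2}$ | $\log(1/\delta)$ |
| $\alpha=1$ | $\delta^{-(n-1)/2}$ | $\delta^{-(n-2)/4}$ | $\log(1/\delta)$ |

Regularization alone gains nothing. Dependence on the point alone gains one dimension in the worst case. Together they more than halve the exponent.

The closest earlier results belong to convex geometry. The first column is essentially the theorem of Dudley [8] and Bronshtein and Ivanov [7]. For $\alpha=\delta=0$, requirement (3) says that $\Gamma(x)$ lies between $S(x)$ and its dilate by the factor $1+\varepsilon$ about $x$. Such approximations are studied in [2, 4, 15], with attention to the dependence on $n$ and $\varepsilon$. For a center at distance $\tau$ from the boundary, Dudley's theorem gives $O((\varepsilon\tau)^{-(n-1)/2})$ facets. We reduce the factor $\tau^{-(n-1)/2}$ to the optimal $\tau^{-(n-2)/2}$, and show that it disappears on average. As far as we know, these statements and their regularized counterparts are new.

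Our proofs borrow several ideas. Lemma 3 is a form of the economic cap covering of Ewald, Larman and Rogers [9] and Bárány and Larman [3]. Counting caps through a product of primal and dual volumes is due to Arya, da Fonseca and Mount [1]. The projective point of view is that of Hilbert geometry, whose link with polytope approximation is developed in [19].

## 2 Polyhedral Gap Functions

Throughout, $0\le\delta\le\varepsilon\le1$ and $\varepsilon>0$. We write $A\lesssim B$ if $A$ is at most $B$ times a constant that depends only on $n$. The closed unit ball is $\mathbb B$, and $|K|$ is the volume of $K$. We use three classical facts about a convex body $K\subset\Re^n$.

**(F1)** There are a point $z$ and an ellipsoid $E=-E$ with $z+E\subseteq K\subseteq z+nE$ (John's theorem; see [17]).

**(F2)** If $K\subseteq\mathbb B$ and $0<\eta\le1$, some polytope $P$ with $\lesssim\eta^{-(n-1)/2}$ facets satisfies $K\subseteq P\subseteq K+\eta\mathbb B$ [8]. By (F1), for any $K$ we may instead require $K\subseteq P\subseteq z+(1+\eta)(K-z)$ for some $z\in K$.

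**(F3)** Surface area is monotone under inclusion of convex bodies [17]. Hence the points of $K$ within distance $w$ of its boundary have volume at most $w\operatorname{area}(\partial K)$. If $K\subseteq\rho\mathbb B$, this is $\lesssim w\rho^{n-1}$.

A closed convex set $\Gamma(x)\supseteq S(x)$ is called *accurate* at $x\in X$ if (3) holds for every value $F(x)\in\mathbb B$. Let $N(x)$ be the least number of linear inequalities in $y$ that define an accurate set. For fixed $x$ we write

$$C=S(x)-x,\qquad D=\Gamma(x)-x,\qquad h(u)=\max_{c\in C}\langle u,c\rangle .$$

Note that $0\in C\subseteq\mathbb B$. The first lemma expresses accuracy in geometric terms.

**Lemma 1** (a) *The set $\Gamma(x)$ is accurate if*

$$\langle u,d\rangle\le(1+\varepsilon)h(u)+\delta+\tfrac14\alpha\varepsilon\|d\|^2\qquad\forall d\in D,\ \|u\|=1.\tag{4}$$

(b) *Let $\Gamma(x)$ be accurate, let $w$ be an outer normal to $C$ at $c$, and let $\|c\|,\|w\|\le\frac12$. Then*

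$$\langle w,d-c\rangle-\tfrac12\|d-c\|^2\le\varepsilon\big(\langle w,c\rangle+\tfrac\alpha2\|c\|^2\big)+\delta\qquad\forall d\in D.\tag{5}$$

**Proof.** Write $v=-F(x)$.

(a) Let $d\in D$, and let $(1+\varepsilon)c$ be its projection onto $(1+\varepsilon)C$. By (4), the two points are at distance at most $\delta+\frac14\alpha\varepsilon\|d\|^2$. Since $0\in C$, we also have $(1+\varepsilon)\|c\|\le\|d\|$. Using $y=x+c$ in the definition of $f_S$, we obtain

$$(1+\varepsilon)f_S(x)\ge\langle v,d\rangle-\delta-\frac\alpha2\Big(\frac\varepsilon2+\frac1{1+\varepsilon}\Big)\|d\|^2\ge\langle v,d\rangle-\frac\alpha2\|d\|^2-\delta .$$

Taking the supremum over $d$ gives (3).

(b) Choose $v=w+\alpha c\in\mathbb B$. Then

$$\langle v,d\rangle-\tfrac\alpha2\|d\|^2=\big(\langle w,c\rangle+\tfrac\alpha2\|c\|^2\big)+\langle w,d-c\rangle-\tfrac\alpha2\|d-c\|^2 .$$

The maximum over $C$ is attained at $d=c$, so the expression in parentheses equals $f_S(x)$. Now (5) follows from (3) and $\alpha\le1$. $\square$

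The next lemma separates the role of $\varepsilon$ from that of the other parameters. One polyhedron suffices for all valid inequalities whose shifted slacks are within a constant factor of a given function.

**Lemma 2** *Let $K$ be a convex body and let $a$ be an affine function that is positive on $K$. There is a polyhedron $P\supseteq K$ with $\lesssim\varepsilon^{-(n-1)/2}$ inequalities such that $s\ge-\varepsilon/2$ on $P$ for every affine function $s$ satisfying*

$$s\ge0\quad\text{and}\quad a/4\le1+s\le4a\qquad\text{on }K.\tag{6}$$

**Proof.** For an affine function $b$, let $\hat b$ be the linear form on $\Re^{n+1}$ with $\hat b(y,1)=b(y)$. The set $K'=\{(y,1)/a(y)\mid y\in K\}$ is the section of the cone over $K\times\{1\}$ by the hyperplane $H=\{\hat a=1\}$. It is therefore a convex body in $H$.

Put $\eta=\varepsilon/64$. By (F2), there are a point $z\in K'$ and a polytope $P'\subset H$ with $\lesssim\varepsilon^{-(n-1)/2}$ facets such that $K'\subseteq P'\subseteq z+(1+\eta)(K'-z)$. Since $0\notin H$, the facet inequalities of $P'$ can be written as $\hat b_i\ge0$. Define

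$$P=\{y\mid a(y)\ge0,\ b_i(y)\ge0\ \text{for all }i\}\supseteq K .$$

Suppose that $b$ is affine and $0\le b\le4a$ on $K$. Then $0\le\hat b\le4$ on $K'$, and so $\hat b\ge-4\eta$ on $P'$. Thus $b\ge-4\eta a$ at the points of $P$ where $a>0$, and by continuity on all of $P$.

By (6), this applies to $b=1+s-a/4$ and to $b=s$. Let $y\in P$ with $s(y)<0$. The first choice gives $(\frac14-4\eta)a(y)\le1$, so $a(y)\le8$. The second then gives $s(y)\ge-32\eta=-\varepsilon/2$. $\square$

It remains to count the functions $a$ that are needed. Let $\mathscr A(K)$ be the set of affine functions whose minimum on $K$ lies in $[1,2]$. The *cap* of $a\in\mathscr A(K)$ is the convex body $\{y\in K\mid a(y)\le4\}$. Two functions $a,b$ are *comparable* if $a/2\le b\le2a$ on $K$. A family is *separated* if no two of its members are comparable.

**Lemma 3** (a) *Let $a\in\mathscr A(K)$ and let $\ell$ be affine. If $|\ell|\le\beta$ on the cap of $a$, then $|\ell|\le\beta a$ on $K$.*

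(b) *The caps $K_j$ of a finite separated family $\{a_j\}\subset\mathscr A(K)$ satisfy $\sum_j|K_j|\lesssim|\bigcup_jK_j|$.*

**Proof.** (a) On the cap, the claim follows from $a\ge1$. Let $y\in K$ with $a(y)>4$, and choose $y_0\in K$ with $a(y_0)\le2$. Write $y=y_0+\lambda(y_1-y_0)$, where $y_1\in[y_0,y]$ and $a(y_1)=4$. Then $1<\lambda\le a(y)/2$, and hence $|\ell(y)|\le(2\lambda-1)\beta\le\beta a(y)$.

(b) By (F1), write $z_j+E_j\subseteq K_j\subseteq z_j+nE_j$. It suffices to show that any point $y$ lies in $\lesssim1$ of the sets $z_j+\frac12E_j$. Put

$$M=(K-y)\cap(y-K),\qquad Q=y+(2n+1)M,$$

and consider an index $j$ with $y\in z_j+\frac12E_j$. Then $\frac12E_j\subseteq M$, and hence $K_j\subseteq Q$. Since $a_j\ge0$ on $y+M$ and $a_j(y)\le4$, the linear part of $a_j$ has absolute value at most $4$ on $M$. Therefore $|a_j|\le8(n+1)$ on $Q$.

The maximum absolute value on $Q$ is a norm on the $(n+1)$-dimensional space of affine functions. The functions $a_j$ under consideration have norm at most $8(n+1)$. By (a), their mutual distances exceed $\frac12$, since otherwise two of them would be comparable. A volume comparison bounds their number by $(32n+33)^{n+1}$. $\square$

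Lemma 3 controls the overlap of the caps on average. Many caps may nevertheless pass through one point, and the next lemma bounds their number.

**Lemma 4** *Let $n\ge3$, let $K$ be a convex body containing $0$, and let $R\ge2$. A separated family of functions $a_j=2-\langle\xi_j,\cdot\rangle$ with $1\le a_j\le R$ on $K$ has $\lesssim R^{(n-2)/2}$ members.*

**Proof.** We may suppose that the family is finite. The statement is invariant under linear changes of variables. By (F1), we may therefore suppose that $K$ lies between concentric balls of radii $1$ and $n$. In particular, $K\subseteq2n\mathbb B$. Let $K_j$ be the cap of $a_j$, and put

$$\sigma_j=\max_Ka_j\le R,\qquad\rho_j=\max_{y\in K_j}\|y\|\le2n.$$

Fix integer powers of two $\sigma$ and $\rho$. Let $J$ be the set of indices with $\sigma/2<\sigma_j\le\sigma$ and $\rho/2<\rho_j\le\rho$.

We first estimate the volumes of the caps. If $\sigma_j\ge4$, then $\|\xi_j\|\ge(\sigma_j-2)/(2n)\ge\sigma_j/(4n)$. Moving a point of $K_j$ a distance $4/\|\xi_j\|$ in the direction $\xi_j$ makes $a_j$ nonpositive, and so takes the point out of $K$. Thus $K_j$ lies within $16n/\sigma_j$ of $\partial K$. The same is trivially true if $\sigma_j<4$. By Lemma 3(b), and (F3) applied to $K\cap\rho\mathbb B$,

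$$\sum_{j\in J}|K_j|\lesssim\rho^{n-1}/\sigma.\tag{7}$$

Next we make a similar estimate in the space of gradients. Let $E_j$ be as in the proof of Lemma 3, let $E_j^\circ$ be its polar ellipsoid, and put $B_j=\xi_j+\frac1{8n}E_j^\circ$. Since $|E_j||E_j^\circ|=|\mathbb B|^2$, we have $|K_j||B_j|\gtrsim1$.

Because $0\in K_j$, we have $K_j\subseteq2nE_j$. Hence $|\langle\zeta-\xi_j,y\rangle|\le\frac14$ for $\zeta\in B_j$ and $y\in K_j$. By Lemma 3(a),

$$\tfrac34a_j\le2-\langle\zeta,\cdot\rangle\le\tfrac54a_j\quad\text{on }K\qquad\forall\zeta\in B_j.\tag{8}$$

Since the family is separated, (8) shows that the sets $B_j$ are pairwise disjoint. It also shows that they lie in the convex set

$$Z=\{\zeta\mid\langle\zeta,y\rangle\le2\ \ \forall y\in K\}.$$

As $K$ contains a unit ball, (8) further gives $B_j\subseteq\sigma_j\mathbb B$. Finally, choose $y_j\in K_j$ with $\|y_j\|=\rho_j$. For $\zeta\in B_j$, (8) gives $\langle\zeta,y_j\rangle\ge-3$, so $\zeta+6y_j/\rho_j^2\notin Z$. Thus $B_j$ lies within $6/\rho_j$ of $\partial Z$. Applying (F3) to $Z\cap\sigma\mathbb B$, we get

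$$\sum_{j\in J}|B_j|\lesssim\sigma^{n-1}/\rho.\tag{9}$$

By (7), (9) and the Cauchy–Schwarz inequality,

$$\#J\lesssim\sum_{j\in J}\sqrt{|K_j||B_j|}\lesssim(\rho\sigma)^{(n-2)/2}.$$

Since $n\ge3$, the sums over $\rho<4n$ and $\sigma<2R$ are convergent geometric series, and the result follows. $\square$

We can now bound $N(x)$. For $0<\tau\le1$, define

$$\Phi(\tau)=\varepsilon^{-(n-1)/2}\,\big[\tau(\tau+\alpha)\big]^{-(n-2)/4}.$$

**Theorem 1** *Let $n\ge3$, $x\in X$ and $0<\tau\le1$. If $\operatorname{dist}(x,\partial S(x))+\delta/\varepsilon\ge\tau$, then $N(x)\lesssim\Phi(\tau)$.*

**Proof.** We construct one group of inequalities for each level $t=2^k\tau$ with $k\ge1$ and $t\le n+4$. Put

$$\rho_t=\min\{\sqrt n,\,2\sqrt{t/\alpha}\},\qquad K=C\cap\rho_t\mathbb B,$$

where $\rho_t=\sqrt n$ if $\alpha=0$. Consider the functions $a_u=2-\langle u,\cdot\rangle/t$, where $\|u\|=1$ and $h(u)\le t$. On $K$ they satisfy

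$$1\le a_u\le2+\rho_t/t\lesssim[t(t+\alpha)]^{-1/2}.$$

Choose a maximal separated subfamily, apply Lemma 2 to each of its members, and intersect the resulting polyhedra. By Lemma 4, the intersection $P_t\supseteq K$ has

$$\lesssim\varepsilon^{-(n-1)/2}[t(t+\alpha)]^{-(n-2)/4}\le2^{-k(n-2)/4}\,\Phi(\tau)\tag{10}$$

inequalities.

For $u$ as above, the function $s=(h(u)-\langle u,\cdot\rangle)/t$ satisfies $s\ge0$ and $a_u/2\le1+s\le a_u$ on $K$. By maximality, $a_u$ is comparable to a member $a$ of the subfamily, and so (6) holds. Consequently

$$\langle u,d\rangle\le h(u)+\varepsilon t/2\qquad\text{if }d\in P_t,\ \|u\|=1,\ h(u)\le t.\tag{11}$$

The inequalities of $P_t$ need not be valid on all of $C$, so we modify them. The interiors of $C$ and $\rho_t\mathbb B$ meet. By the formula for the support function of an intersection [16, Corollary 16.4.1], an affine function $b\ge0$ on $K$ is therefore a sum of affine functions $b'\ge0$ on $C$ and $b''\ge0$ on $\rho_t\mathbb B$. Replace each inequality $b\ge0$ of $P_t$ by $b'\ge0$. This gives a polyhedron $P_t'\supseteq C$ with $P_t'\cap\rho_t\mathbb B\subseteq P_t$.

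Let $D$ be the intersection of the cube $[-1,1]^n$ with all the sets $P_t'$. By (10), it has $\lesssim\Phi(\tau)$ inequalities. To verify (4), take $d\in D$ and a unit vector $u$, and put

$$T=h(u)+\delta/\varepsilon+\tfrac14\alpha\|d\|^2 .$$

Since $h(u)\ge\operatorname{dist}(x,\partial S(x))$, we have $\tau\le T\le2+n/4$. Hence some level satisfies $T<t\le2T$. For this level, $h(u)\le t$ and $\|d\|\le\rho_t$, so $d\in P_t$. Now (11) gives $\langle u,d\rangle\le h(u)+\varepsilon T$, which is (4). $\square$

The choice $\tau=\delta/\varepsilon$ is allowed at every feasible point when $\delta>0$, and it gives the worst-case bounds in the abstract. The next theorem shows that the bound is sharp in $\varepsilon$, $\tau$ and $\alpha$ simultaneously. The example is a slightly curved second-order cone, seen from near its apex. The counting device is that of hiding sets [14].

**Theorem 2** *Let $n\ge3$, $0<\tau\le10^{-3}$ and $\delta\le\varepsilon\tau$. There is a convex body $C$ with $\tau\mathbb B\subseteq C\subseteq\frac12\mathbb B$ such that $N(x)\gtrsim\Phi(\tau)$ whenever $S(x)=x+C$.*

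**Proof.** Put $\rho=\frac16\sqrt{\tau/(\tau+\alpha)}$, so that $\tau\le\rho/4$. On the set

$$\Omega=\{p=(\xi,\theta)\in\Re^{n-2}\times\Re\mid\|\xi\|\le\rho,\ \rho\le\theta\le2\rho\}$$

define the convex function

$$\psi(p)=\|\xi\|^2/\theta+\tau\theta^2/\rho^2-2\tau .$$

Let $c_p=(p,\psi(p))$ and $w_p=(\nabla\psi(p),-1)$. Direct calculation gives

$$\|c_p\|\le3\rho\le\tfrac12,\qquad\|w_p\|\le3,\qquad\langle w_p,c_p\rangle=\tau\theta^2/\rho^2+2\tau\in[3\tau,6\tau].$$

Let $C$ be the convex hull of $\tau\mathbb B$ and the graph $\{c_p\mid p\in\Omega\}$. The estimates above and the convexity of $\psi$ show that $w_p$ is an outer normal to $C$ at $c_p$.

Let $x+D$ be an accurate polyhedron. Put $\Delta=18\varepsilon\tau$ and $d_p=(p,\psi(p)-\Delta)$. If $d_p$ belonged to $D$, then (5) with $w=w_p/6$ and $c=c_p$ would give

$$3\varepsilon\tau-162\varepsilon^2\tau^2\le\varepsilon(\tau+\tau/8)+\varepsilon\tau,$$

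which is false. So every $d_p$ violates an inequality of $D$.

For $p,p'\in\Omega$ we have

$$\frac{\psi(p)+\psi(p')}2-\psi\Big(\frac{p+p'}2\Big)=\frac{\theta\theta'}{2(\theta+\theta')}\Big\|\frac\xi\theta-\frac{\xi'}{\theta'}\Big\|^2+\frac\tau4\Big(\frac{\theta-\theta'}\rho\Big)^2,\tag{12}$$

and the first coefficient on the right is at least $\rho/4$. If (12) is at least $\Delta$, the segment $[d_p,d_{p'}]$ meets the graph of $\psi$, and hence meets $C$. In that case no inequality valid on $C$ is violated by both endpoints.

Let $\xi/\theta$ run through a maximal set of points at mutual distance at least $2\sqrt{\Delta/\rho}$ in the ball of radius $\frac12$ in $\Re^{n-2}$. Independently, let $\theta/\rho$ run through a maximal set at mutual distance at least $2\sqrt{\Delta/\tau}$ in $[1,2]$. Then (12) is at least $\Delta$ for any two of the resulting points, so each requires its own inequality. Their number is

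$$\gtrsim(\rho/\Delta)^{(n-2)/2}(\tau/\Delta)^{1/2}\gtrsim\Phi(\tau).\qquad\square$$

In a QVIP this worst case can occur at every feasible point, as the mapping $S(x)=x+C$ shows. In a VIP it is rare, whatever the constraint set may be.

**Theorem 3** *Let $S(x)\equiv S$ be a convex body in $\Re^n$, $n\ge2$.*

(a) *There are closed convex sets $\Gamma(x)$, $x\in S$, with*

$$S\subseteq\Gamma(x)\subseteq x+(1+\varepsilon)(S-x)\tag{13}$$

*that are polytopes for all interior $x$. Their mean number of inequalities with respect to volume on $S$ is $\lesssim\varepsilon^{-(n-1)/2}$.*

(b) *If $\delta>0$, there are accurate polytopes $\Gamma(x)$, $x\in S$, whose mean number of inequalities with respect to surface area on $\partial S$ is $\lesssim\varepsilon^{-(n-1)/2}\log(2\varepsilon/\delta)$.*

**Proof.** We treat both parts together, taking $\delta=0$ in (a). Let $\mathscr S$ be the compact set of affine functions with minimum $0$ and maximum $1$ on $S$. The levels are now the numbers $t=2^{-k}$ with $k\ge0$ and $t\ge\delta/\varepsilon$.

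For each level, choose a maximal separated subfamily $a_{tj}=1+s_{tj}/t$ of $\{1+s/t\mid s\in\mathscr S\}$. It is finite by compactness. Let $P_{tj}\supseteq S$ be the polyhedron that Lemma 2 assigns to $a_{tj}$, and define

$$\Gamma(x)=\bigcap\{P_{tj}\mid s_{tj}(x)\le3t\}.\tag{14}$$

Let $s\in\mathscr S$, and let $t$ be a level with $t\ge s(x)$. Some $a_{tj}$ is comparable to $1+s/t$. Then $a_{tj}(x)\le4$, so $P_{tj}$ occurs in (14), and $s\ge-\varepsilon t/2$ on $\Gamma(x)$. The infimum of these levels is at most $2\max\{s(x),\delta/\varepsilon\}$. Hence

$$s\ge-\varepsilon s(x)-\delta\qquad\text{on }\Gamma(x).$$

For a unit vector $u$, apply this to $s(y)=(h(u)-\langle u,y-x\rangle)/w$, where $w\le1$ is the width of $S$ in the direction $u$. We obtain $D\subseteq(1+\varepsilon)C+\delta\mathbb B$. This implies (4), and for $\delta=0$ it is (13).

To count the inequalities, place the origin at the point $z$ of (F1). Then $-S\subseteq nS$, so $s(0)\ge1/(n+1)$ for all $s\in\mathscr S$. Hence $s\ge(1-\lambda)/(n+1)$ on $\lambda S$ for $0\le\lambda\le1$. It follows that only finitely many levels occur in (14) near any interior point. It also follows that the caps $\{y\in S\mid s_{tj}(y)\le3t\}$ miss $\lambda S$ when $\lambda<1-3(n+1)t$. Their union over $j$ therefore has volume $\lesssim t|S|$.

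Let $V_{tj}=\{y\in S\mid s_{tj}(y)\le5t\}$. A homothety with ratio $3/5$, centered at a zero of $s_{tj}$ in $S$, maps $V_{tj}$ into the cap. Lemma 3(b) thus gives

$$\sum_j|V_{tj}|\lesssim t|S|.\tag{15}$$

Summing over $t$, we see that the mean number of polyhedra in (14) is $\lesssim1$. This proves (a).

For (b), let $W_{tj}=\{y\in\partial S\mid s_{tj}(y)\le4t\}$ and $r=\operatorname{dist}(0,\partial S)$. The segments $[(1-t)y,y]$ with $y\in W_{tj}$ lie in $V_{tj}$. Every supporting hyperplane of $S$ is at distance at least $r$ from the origin, so

$$|V_{tj}|\ge\frac{1-(1-t)^n}{n}\,r\operatorname{area}(W_{tj})\ge\frac{tr}n\operatorname{area}(W_{tj}).$$

The minimal width of $S$ is at most $(n+1)r$, and so (F3) gives $|S|\le(n+1)r\operatorname{area}(\partial S)$. Together with (15), this yields

$$\sum_j\operatorname{area}(W_{tj})\lesssim\operatorname{area}(\partial S).\tag{16}$$

Each level thus contributes $\lesssim1$ polyhedra on average, and there are at most $\log_2(2\varepsilon/\delta)$ levels. $\square$

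Part (a) is invariant under scaling, so it needs no bound on the diameter. By (13), the sets $S$ and $\Gamma(x)$ have the same tangent cone at $x$. If we put $\Gamma(x)=S$ for $x\notin S$, then $\Gamma$ satisfies all of the conditions (C1)–(C4) of [11].

Moreover, (13) gives $f_S\le f_\Gamma\le(1+\varepsilon)f_S$ for every objective function $\varphi(x,y)$ admitted in [11], and not only the quadratic one. Indeed, $\varphi(x,\cdot)$ is convex and vanishes at $x$, so $\varphi(x,x+(1+\varepsilon)c)\ge(1+\varepsilon)\varphi(x,x+c)$.

Part (a) extends to the QVIPs that arise from generalized Nash games with a shared convex constraint. There the total dimension drops out of the exponent. We do not assume (A1) or (A2) in this corollary.

**Corollary 1** *Let $X\subset\Re^{n_1}\times\dots\times\Re^{n_m}$ be a convex body, and let $S(x)=\prod_\nu\{y_\nu\mid(y_\nu,x_{-\nu})\in X\}$. For interior points $x$ of $X$, there are polytopes $\Gamma(x)$ with*

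$$S(x)\subseteq\Gamma(x)\subseteq x+(1+\varepsilon)(S(x)-x)$$

*whose mean number of inequalities over $X$ is at most $\sum_\nu\kappa(n_\nu)\,\varepsilon^{-(n_\nu-1)/2}$, where $\kappa(k)$ depends only on $k$.*

**Proof.** Let $N_\nu(x)$ be the least number of facets of a polytope between the $\nu$th factor of $S(x)$ and its $(1+\varepsilon)$-dilate about $x_\nu$. On the interior of $X$, the factors are convex bodies that vary continuously. A convex body that is a limit of polytopes with at most $k$ facets is itself such a polytope. Hence $N_\nu$ is lower semicontinuous, and in particular measurable.

For fixed $x_{-\nu}$, Theorem 3(a) bounds the mean of $N_\nu$ over $x_\nu$; if $n_\nu=1$, then $N_\nu=2$. Apply Fubini's theorem, and take the product of the optimal polytopes. $\square$

A ball shows that Theorem 3 cannot be improved, and that $\Gamma$ must be allowed to depend on the point.

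**Theorem 4** *Let $S(x)\equiv\frac14\mathbb B$, $\varepsilon\le1/36$ and $\delta\le\varepsilon/36$.*

(a) *If $\delta=0$, then $N(x)\gtrsim\varepsilon^{-(n-1)/2}$ at every interior point.*

(b) *If $\delta>0$, then $N(x)\gtrsim\varepsilon^{-(n-1)/2}\log(\varepsilon/\delta)$ at every boundary point.*

(c) *If $\delta>0$, a single polyhedron that is accurate at all boundary points has $\gtrsim\delta^{-(n-1)/2}$ inequalities.*

**Proof.** Let $\Gamma(x)$ be an accurate polyhedron, let $\|u\|=1$, and put $c=u/4-x$. Suppose that

$$2\varepsilon\big(\langle u,c\rangle+\|c\|^2\big)+4\delta<\Delta\le\tfrac12 .\tag{17}$$

By (5) with $w=u/2$, the point $(\frac14+\Delta)u$ is not in $\Gamma(x)$. So the unit normal $e$ of some inequality satisfies $(\frac14+\Delta)\langle e,u\rangle>\frac14$, which implies $\|e-u\|^2<8\Delta$.

In case (a), (17) holds with $\Delta=2\varepsilon$ for every $u$. In case (c), it holds with $\Delta=5\delta$ if we take $x=u/4$. In both cases the balls of radius $\sqrt{8\Delta}$ about the normals cover the unit sphere, which gives the stated bounds.

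In case (b), put $\omega(u)=\|u-4x\|$. The left-hand side of (17) equals $\frac38\varepsilon\,\omega(u)^2+4\delta$. We may therefore take $\Delta=\varepsilon\,\omega(u)^2$ for all $u$ in

$$U=\{u\mid\|u\|=1,\ \omega(u)\ge3\sqrt{\delta/\varepsilon}\}.$$

Each $u\in U$ then has a normal $e$ with $\|e-u\|<3\sqrt\varepsilon\,\omega(u)\le\omega(u)/2$. This forces $\frac23\omega(e)\le\omega(u)\le2\omega(e)$.

Give the unit sphere the measure with density $\omega^{1-n}$. The vectors $u$ associated with one normal have measure $\lesssim\varepsilon^{(n-1)/2}$, while $U$ has measure $\gtrsim\log(\varepsilon/\delta)$. This proves (b). $\square$

The bound in (c) is attained by (F2), which completes the table of Section 1. Since a gap function is meant to be minimized, we finally show that continuity costs only a constant factor.

**Proposition 1** (a) *Let $n\ge3$ and $\delta>0$. Suppose that $X$ is compact and that $S$ is continuous on $X$ in the Hausdorff metric. Then there are accurate polytopes $\Gamma(x)$, $x\in X$, with $\lesssim\Phi(\delta/\varepsilon)$ inequalities each, such that $f_\Gamma$ is continuous on $X$.*

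(b) *In Theorem 3, the function $f_\Gamma$ can be made continuous on the interior of $S$ in part (a), and on $S$ in part (b).*

**Proof.** Let $h_x$ be the support function of $S(x)$. Given finite sets $U_j$ of unit vectors and continuous weights $\chi_j:X\to[0,1]$, define $\Gamma(x)$ by

$$\|y-x\|_\infty\le1,\qquad\langle u,y\rangle\le h_x(u)+\sqrt n\,(1-\chi_j(x))\quad\forall u\in U_j,\ \forall j.\tag{18}$$

This set contains $S(x)$, and the $j$th group is redundant where $\chi_j(x)=0$. A nonempty polyhedron with fixed normals is a Lipschitz function of its right-hand side [13]. Hence $\Gamma$ and $f_\Gamma$ are continuous wherever the family of nonzero weights is locally finite.

(a) For $x_0\in X$, apply Theorem 1 with $\delta/2$ in place of $\delta$, and let $U(x_0)$ be the set of normals obtained. By continuity, the system (18) with this single group and weight $1$ is accurate, with error $\delta$, in a neighborhood of $x_0$.

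A sufficiently fine cubic grid gives finitely many weights $\chi_j$, each supported in the neighborhood of some $x_j$, such that $\max_j\chi_j=1$ on $X$ and at most $2^n$ weights are nonzero at any point. Use (18) with $U_j=U(x_j)$.

(b) Use the normals of $P_{tj}$ with the weight $\max\{0,\min\{1,4-s_{tj}(x)/t\}\}$. The resulting set lies between $S$ and the set (14). A group is needed only where $s_{tj}(x)<4t$, so (15) and (16) give the same counts. $\square$

## 3 Concluding Remarks

The constants in our estimates depend on the dimension, and we have not tried to optimize them or to construct the polyhedra efficiently. Theorems 1 and 2 are restricted to $n\ge3$.

We have counted inequalities in the original variables only. With auxiliary variables, the second-order cone has approximations of logarithmic size [5], so our lower bounds do not apply to such formulations. We do not know the exact worst-case order in that model.

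Theorem 3 averages with respect to volume and surface area. A solution of a VIP may well lie at a singular boundary point, where the worst case of Theorem 2 can occur. It would be useful to know the full distribution of $N(x)$, and in particular which of its moments are bounded uniformly over all convex bodies.

## References

[1] S. Arya, G.D. da Fonseca and D.M. Mount, Optimal area-sensitive bounds for polytope approximation, in *Proceedings of the 28th Annual Symposium on Computational Geometry*, pp. 363–372, 2012.

[2] S. Arya, G.D. da Fonseca and D.M. Mount, Economical convex coverings and applications, *SIAM Journal on Computing*, **53** (2024).

[3] I. Bárány and D.G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika*, **35** (1988), 274–291.

[4] A. Barvinok, Thrifty approximations of convex bodies by polytopes, *International Mathematics Research Notices*, **2014** (2014), 4341–4356.

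[5] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research*, **26** (2001), 193–205.

[6] G. Bigi and M. Passacantando, Gap functions for quasi-equilibria, *Journal of Global Optimization*, **66** (2016), 791–810.

[7] E.M. Bronshtein and L.D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Mathematical Journal*, **16** (1975), 852–853.

[8] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory*, **10** (1974), 227–236.

[9] G. Ewald, D.G. Larman and C.A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, **17** (1970), 1–20.

[10] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, **53** (1992), 99–110.

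[11] M. Fukushima, A class of gap functions for quasi-variational inequality problems, *Journal of Industrial and Management Optimization*, **3** (2007), 165–171.

[12] N. Harms, C. Kanzow and O. Stein, Smoothness properties of a regularized gap function for quasi-variational inequalities, *Optimization Methods and Software*, **29** (2014), 720–750.

[13] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, **49** (1952), 263–265.

[14] V. Kaibel and S. Weltge, Lower bounds on the sizes of integer programs without additional variables, *Mathematical Programming*, **154** (2015), 407–425.

[15] M. Naszódi, F. Nazarov and D. Ryabogin, Fine approximation of convex bodies by polytopes, *American Journal of Mathematics*, **142** (2020), 809–820.

[16] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

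[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.

[18] K. Taji and M. Fukushima, A new merit function and a successive quadratic programming algorithm for variational inequality problems, *SIAM Journal on Optimization*, **6** (1996), 704–713.

[19] C. Vernicos and C. Walsh, Flag-approximability of convex bodies and volume growth of Hilbert geometries, *Annales Scientifiques de l'École Normale Supérieure*, **54** (2021), 1297–1314.
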